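# The Fluidity of Student-Project-Resource Problems: When Indivisibility Does Not Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the student-project-resource problem, a project obtains its seats from indivisible resources, and deciding whether a matching can be accommodated is NP-complete. If resources could be split, Hall's condition would decide this. We ask for which capacities and compatibilities splitting makes no difference, whatever the students demand, and call such resource systems *fluid*.

We characterize fluid systems exactly. For every resource $r$ of capacity $q_r$ and every nonempty set $U$ of its compatible projects, consider the smaller resources that are compatible only with projects of $r$, and with at least two projects of $U$. They must provide at least $(|U|-1)(q_r-1)$ seats. Hence fluidity, although defined by a $\forall\exists$ statement, is coNP-complete. The violations of these inequalities define a *defect* $\Delta$, which is less than the largest capacity and vanishes exactly on fluid systems. Any demand satisfying Hall's condition can be met up to $\Delta$ seats per project in polynomial time. Finally, we prove a dichotomy for every class of systems closed under gluing along projects. Feasibility is polynomial if the whole class becomes fluid after deleting single-project resources and dividing capacities by one common integer. Otherwise it is NP-complete.

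## 1 Model

We recall the model of Ismaili [10] and then state our question. For $x\in\mathbb Z^P$ and $A\subseteq P$, write $x(A)=\sum_{p\in A}x_p$. The unit vector of $p$ is $e_p$.

**Definition 1.1 (SPR instance).** A *resource system* consists of a set $P$ of projects and a set $R$ of resources. Each resource $r$ has a capacity $q_r\in\mathbb N_{>0}$ and a nonempty set $T_r\subseteq P$ of compatible projects. We let $Q=\sum_r q_r$. A *student-project-resource (SPR) instance* adds a set $S$ of students. Students and projects strictly rank the partners they find acceptable.

**Definition 1.2 (Feasibility).** An *allocation* $\mu$ sends each resource $r$ to one project $\mu(r)\in T_r$. Its *capacity vector* is given by $q_\mu(p)=\sum_{\mu(r)=p}q_r$. A *demand* $d\in\mathbb N^P$ is *feasible* if $d\le q_\mu$ for some $\mu$. A *matching* $Y$ gives each student at most one mutually acceptable project. It is feasible if its demand $(|Y(p)|)_{p\in P}$ is.

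**Definition 1.3 (Nonwastefulness and stability).** A feasible matching is *nonwasteful* if moving any one student, matched or not, to a project that she prefers and that accepts her gives an infeasible matching. It is *stable* if, in addition, no student prefers a project that ranks her above one of its own students.

Serial Dictatorship (SD) takes the students in a fixed order and gives each her best project that keeps the matching feasible. It is strategyproof and Pareto efficient, hence nonwasteful, under any downward-closed constraint [8, 10].

**Definition 1.4 (Fluidity).** A *split allocation* distributes the $q_r$ seats of each resource $r$ among $T_r$ in arbitrary integer amounts. Its *load* is the vector of seats received by the projects. A *Hall demand* is a demand bounded above by such a load. A resource system is *fluid* if every Hall demand is feasible.

Fluidity does not involve students or preferences, so it can be checked before a market opens. We want to know which systems have it.

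**Example 1.5.** Take projects $1,2,3$ and one resource $r$ of capacity $2$.

- Let $T_r=\{1,2,3\}$, and add one unit resource with the same compatibilities. The Hall demand $(1,1,1)$ is infeasible.
- With two such unit resources, the system is fluid. Every load has total $4$, so it has a coordinate at least $2$, where $r$ can go.
- Let $T_r=\{1,2\}$, and add $n$ unit resources compatible with all three projects. The Hall demand $(1,1,n)$ is infeasible for every $n$.

Thus small resources can make up for a large one, but not when they are compatible with a project that the large one cannot serve.

## 2 The Fluidity of SPR

This section characterizes fluid systems and derives the consequences for the following problems. All but the first come from [10].

**Definition 2.1 (Computational problems).**

- SPR/Fluid: is a given resource system fluid?
- SPR/FA: is a given matching feasible?
- SPR/Nw/Verif and SPR/Stable/Verif: is a given feasible matching nonwasteful, respectively stable?
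- SPR/Nw/Find: compute a nonwasteful matching and an allocation accommodating it.
- SPR/Stable/Exist: does a given instance have a stable matching?

*Reminder (Hall's theorem and M-convexity).* A resource $r$ is *confined* to $A$ if $T_r\subseteq A$. Let
$$g(A)=\sum_{r:\,T_r\subseteq A}q_r,\qquad f(A)=\sum_{r:\,T_r\cap A\ne\emptyset}q_r .$$
Hall's theorem gives two facts.

- **(H1)** A demand $d$ is a Hall demand if and only if $d(A)\le f(A)$ for all $A\subseteq P$.
- **(H2)** A vector $z\in\mathbb Z^P$ is bounded below by a load if and only if $z(A)\ge g(A)$ for all $A\subseteq P$.

In both cases a maximum flow finds the split allocation.

A set $K\subseteq\mathbb Z^P$ is *M-convex* if, for all $x,y\in K$ and every $u$ with $x_u>y_u$, some $v$ with $x_v<y_v$ satisfies $x-e_u+e_v\in K$ and $y+e_u-e_v\in K$. Since $f$ is submodular, the integer vectors with $x(P)=Q$ and $x(A)\le f(A)$ for all $A$ form an M-convex set [16]. These vectors are exactly the loads.

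**Definition 2.2 (Helpers and defect).** Let $r\in R$ and $\emptyset\neq U\subseteq T_r$. A resource $r'$ is a *helper* of $(r,U)$ if
$$q_{r'}<q_r,\qquad T_{r'}\subseteq T_r,\qquad |T_{r'}\cap U|\ge2 .$$
Let $w(r,U)$ be the total capacity of these helpers. The *defect* of the system is
$$\Delta=\max_{r,U}\ \min\big\{\,q_r-1,\ (|U|-1)(q_r-1)-w(r,U)\,\big\},$$
with $\Delta=0$ if $R=\emptyset$. Singletons $U$ contribute $0$, so $\Delta\ge0$.

**Theorem 2.3.** *For every resource system, the following are equivalent.*

**(a)** *The system is fluid.*

**(b)** *Its defect is zero. That is, for all $r\in R$ and $\emptyset\ne U\subseteq T_r$,*
$$w(r,U)\ \ge\ (|U|-1)(q_r-1). \tag{1}$$

**(c)** *Every move of one resource can be interpolated. That is, if $\mu(r)=v$, $u\in T_r\setminus\{v\}$ and $j$ is an integer with $0<j<q_r$, then $q_\mu+j(e_u-e_v)$ is a capacity vector.*

**(d)** *The capacity vectors form an M-convex set.*

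**(e)** *In every SPR instance on this system where each student has one acceptable project, all nonwasteful matchings have the same size.*

*Proof.* Theorem 2.5 below gives (b)⇒(a), and Lemma 2.9 gives (c)⇒(b).

(a)⇒(d). A feasible demand of total $Q$ is a capacity vector. So the capacity vectors of a fluid system are exactly its loads.

(d)⇒(c). The capacity vectors $q_\mu$ and $q_\mu+q_r(e_u-e_v)$ differ only at $u$ and $v$. Repeated exchanges produce every integer point between them.

(a)⇒(e). Ignore students whom their project does not accept. By fluidity, a set of students can be accommodated exactly when it can be matched to distinct compatible seats. The nonwasteful matchings are therefore the bases of a transversal matroid.

(e)⇒(c). Suppose (c) fails. Then there are capacity vectors $\kappa$ and $\kappa'=\kappa+n(e_u-e_v)$, with $n\ge2$, such that $\kappa+e_u-e_v$ is not a capacity vector. Create $\kappa_p$ students who accept only $p$, for each $p$, and one more who accepts only $u$. Projects accept everyone.

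A matching with demand $\kappa$ has size $Q$ and is nonwasteful. A matching with demand $\kappa+e_u-ne_v\le\kappa'$ is feasible. Extend it to a maximal feasible matching, which is nonwasteful. Only students of $v$ can be added, and the demand cannot reach $\kappa+e_u-e_v$. This second matching has size less than $Q$. ∎

Suppose that $m\ge 2$ projects share all resources, with $q_1\le q_2\le\cdots$. Then (1) says
$$q_{i}\le 1+\frac{q_1+\dots+q_{i-1}}{m-1}\qquad\text{for all } i.$$
For $m=2$ this is Brown's criterion for complete sequences [4]. In particular, the capacities of a fluid system can grow geometrically.

Moreover, any system can be made fluid by cutting each resource $r$ once and for all into at most $1+t\ln q_r$ pieces, where $t=|T_r|$. Following [11], cut off $\lceil n/t\rceil$ seats whenever $n$ seats remain. This leaves at least $(t-1)(\lceil n/t\rceil-1)$ seats. Applied to the last piece of each size, this inequality gives (1). The remainder is also at most $(1-1/t)n$, which bounds the number of pieces.

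The definition of fluidity only places SPR/Fluid in $\mathrm{coNP}^{\mathrm{NP}}$. Theorem 2.3 removes one quantifier.

**Theorem 2.4.** *SPR/Fluid is coNP-complete. Hardness holds even if one resource has capacity $2$ and all others have capacity $1$. If $|T_r|\le t$ for all $r$, the problem can be solved in time $2^t$ times a polynomial, even with capacities in binary.*

*Proof.* A pair $(r,U)$ violating (1) certifies a no-instance, and there are at most $2^t|R|$ pairs to check.

For hardness, take a graph on vertex set $P$, with $|P|=n$, and an integer $k\ge2$. Create one resource $r$ of capacity $2$ and $k-2$ unit resources, all compatible with every project. For each edge, create $n$ unit resources compatible with its two ends.

Only $r$ can violate (1), and only with $|U|\ge2$. If $U$ spans $i$ edges, then $w(r,U)=k-2+ni$. This is less than $|U|-1$ exactly when $i=0$ and $|U|\ge k$. So the system is fluid if and only if the graph has no independent set of size $k$. ∎

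### 2.1 The Rounding of Hall Demands

We prove that (1) is sufficient, in a quantitative form that applies to every system.

**Theorem 2.5.** *Given a resource system and a Hall demand $d$, one can compute in polynomial time an allocation $\mu$ with $q_\mu(p)\ge d_p-\Delta$ for every project $p$. Numbers may be written in binary, and $\Delta$ need not be given.*

*Proof.* Assume $R\neq\emptyset$ and compute a load $z\ge d$. Lemma 2.6 below, with $D=\Delta$, shows that $\mu$ exists.

The proof of that lemma is a recursion with at most $|P|-1$ decompositions and $|R|$ placements. Each step only needs to minimize $z(A)-g(A)$ over the sets $A$ containing one given project and avoiding another. This is a minimum cut problem.

The recursion can be run with any integer $D\ge0$. It either gets stuck in Case 2 or returns an allocation with shortfall at most $D$ at each project. It never gets stuck when $D\ge\Delta$, and in particular when $D=\max_rq_r-1$. Try $D=0$. If that fails, binary search finds a value $D$ that succeeds while $D-1$ fails. Then $D\le\Delta$. ∎

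The induction needs a stronger statement, in which the target may exceed the total supply by $D$. This allowance lets us decompose the system without accumulating errors.

**Lemma 2.6.** *Let $D\ge\Delta$ be an integer. Let $z\in\mathbb Z^P$ satisfy $z(A)\ge g(A)$ for all $A\subseteq P$, and $z(P)\le Q+D$. Then some allocation $\mu$ has $q_\mu(p)\ge z_p-D$ for all $p$.*

*Proof.* We use induction on $|P|+|R|$. Raising a coordinate of $z$ only strengthens the conclusion, so assume $z(P)=Q+D$. Define the *slack* $s(A)=z(A)-g(A)\ge0$, and note that $s(P)=D$. If $R=\emptyset$, then $0\le z_p\le D$ for all $p$ and we are done.

**Case 1: some nonempty $A\ne P$ has $s(A)\le D$.** Choose such a set of least slack. Then $s(A)\le s(A')$ for every nonempty $A'$, including $P$. Form two systems:

- the projects of $A$, with the resources confined to $A$;
- the projects of $P\setminus A$, with every other resource $r$, now compatible with $T_r\setminus A$.

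For a pair $(r,U)$ in either system, all its original helpers lie in the same system and remain helpers. So both defects are at most $D$.

The restriction of $z$ to $A$ satisfies the hypotheses in the first system, because $s(A)\le D$. In the second system, the capacity confined to $B\subseteq P\setminus A$ is $g(A\cup B)-g(A)$. Hence the slack of $B$ there is $s(A\cup B)-s(A)\ge0$. For $B=P\setminus A$ it equals $D-s(A)\le D$. Apply induction to both systems and combine the allocations.

**Case 2: every nonempty $A\neq P$ has $s(A)\ge D+1$.** Let $r$ be a resource of largest capacity, and put $q=q_r$. We claim that some $p\in T_r$ satisfies
$$s(A)\ge q\quad\text{whenever } p\in A \text{ and } T_r\not\subseteq A. \tag{2}$$

Given such a $p$, allocate $r$ to $p$, delete $r$, and replace $z$ by $z-qe_p$. The slack drops by $q$ on the sets in (2) and is unchanged on all other sets, including $P$. A largest resource is never a helper, so the defect does not increase. Induction finishes the proof.

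Suppose the claim is false. Then $T_r$ is covered by sets of slack at most $q-1$, none of which contains $T_r$. Take a minimal such cover $A_1,\dots,A_k$, so that $k\ge2$. By minimality, each $A_i$ contains a project $u_i\in T_r$ lying in no other set of the cover. Put $U=\{u_1,\dots,u_k\}$.

We have $D+1\le s(A_1)\le q-1$, so $\Delta\le D<q-1$. The definition of the defect therefore gives
$$w(r,U)\ge(k-1)(q-1)-D .$$

By the assumption of Case 2, the vector $x=z-De_{u_1}$ satisfies $x(A)\ge g(A)$ for all $A$. Also $x(P)=Q$. By (H2), $x$ is the load of a split allocation. The quantity $x(A_i)-g(A_i)$ counts the seats that this split allocation places in $A_i$ from resources not confined to $A_i$.

Each $A_i$ contains exactly one project of $U$. Thus neither $r$ nor any helper of $(r,U)$ is confined to any $A_i$. All their seats lie in $T_r\subseteq\bigcup_iA_i$, so each of these seats is counted at least once. Consequently,
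$$k(q-1)\ \ge\ \sum_{i=1}^k s(A_i)\ =\ D+\sum_{i=1}^k\big(x(A_i)-g(A_i)\big)\ \ge\ D+q+w(r,U)\ \ge\ k(q-1)+1,$$
a contradiction. ∎

The next proposition shows that the bound is attained, starting from any two-project building block.

**Proposition 2.7.** *Take any system in which two projects share all resources, with defect $\Delta\ge1$. Form a star from $\Delta$ copies by identifying one project of each. The star has defect $\Delta$, and it has a Hall demand for which every allocation leaves some project at least $\Delta$ seats short.*

*Proof.* All helpers of a resource belong to its own copy, so the defect is unchanged. Let $Q_0$ be the total capacity of one copy. Choose a capacity $q$ attaining the defect, so that the smaller resources of a copy total $q-1-\Delta$.

Demand $q-1$ seats at each leaf and $\Delta(Q_0-q+1)$ at the center. This is a load. A leaf that receives fewer than $q$ seats receives only smaller resources, so it is at least $\Delta$ short. If every leaf receives at least $q$ seats, the center is at least $\Delta$ short. ∎

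**Corollary 2.8.** *There is a strategyproof polynomial-time procedure that, on every SPR instance, outputs a matching $Y$ and an allocation $\mu$ such that no feasible matching Pareto dominates $Y$, and $|Y(p)|\le q_\mu(p)+\Delta$ for all $p$. On fluid systems, its matching is that of SD.*

*Proof.* Run SD under the constraint that the demand be a Hall demand. This constraint is downward closed, can be tested by maximum flow, and holds for all feasible matchings. Then apply Theorem 2.5, which does not change the matching. ∎

### 2.2 The Holes of Nonfluid Systems

We now show that (1) is necessary. From a violated inequality we build a load that leaves no room for $r$. The work lies in showing that rearranging the other resources cannot create room.

**Lemma 2.9.** *If (1) fails for some pair, then condition (c) of Theorem 2.3 fails.*

*Proof.* Choose a violating pair $(r,U)$ with $q=q_r$ smallest and then, for this $r$, with $U$ inclusion-minimal. Let $k=|U|$, and let $H$ be the set of helpers of $(r,U)$. Then $k\geq 2$, $q\ge2$ and
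$$w(r,U)\le(k-1)(q-1)-1 .$$
Fix distinct $u,v\in U$.

**Step 1: spreading the helpers.** We show that $H$ can be allocated within $U$, without splitting, so that its capacity vector $y$ satisfies
$$y_u+y_v\le q-2,\qquad y_p\le q-1\quad\text{for } p\in U\setminus\{u,v\}. \tag{3}$$

Let $\mathcal H$ be the system with projects $U$ and resources $H$, where $r'$ is compatible with $T_{r'}\cap U$. Let $g_{\mathcal H}(W)$ be the capacity confined to $W\subseteq U$ in this system. It is zero when $|W|\le1$.

If $|W|\ge2$, let $W'$ consist of $U\setminus W$ and one element of $W$. This is a nonempty proper subset of $U$, so minimality gives $w(r,W')\ge(k-|W|)(q-1)$. Every helper of $(r,W')$ belongs to $H$ and is compatible with a project of $U\setminus W$. Hence
$$g_{\mathcal H}(W)\le w(r,U)-w(r,W')\le(|W|-1)(q-1)-1. \tag{4}$$

Merge $u$ and $v$ into one bin of size $q-2$, and make every other project of $U$ a bin of size $q-1$. A set of bins whose union is $W$ has total size at least $(|W|-1)(q-1)-1$. By (4) and (H2), the resources of $\mathcal H$ can be split among compatible bins without overflow. Give each seat in the merged bin to a compatible project among $u,v$. This produces a load $y$ of $\mathcal H$ satisfying (3).

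The system $\mathcal H$ has defect zero. Indeed, take $r'\in H$ and $\emptyset\ne U'\subseteq T_{r'}\cap U$. Since $q_{r'}<q$, the pair $(r',U')$ satisfies (1) in the original system. Its helpers all belong to $H$ and remain its helpers in $\mathcal H$. By Lemma 2.6 with $D=0$, the load $y$ is a capacity vector of $\mathcal H$.

**Step 2: the allocation and the hole.** Order the projects linearly, with $T_r\setminus U$ first, then $U$, then $P\setminus T_r$. Define $\mu$ as follows:

- the helpers are allocated as in Step 1;
- $r$ goes to $v$;
- every other resource goes to its last compatible project.

A resource of the third kind that goes to $p\in U$ is called *anchored* at $p$. Let $b_p$ be the capacity anchored at $p$. An anchored resource is confined to $T_r$ and is not a helper. So it either has only one compatible project in $U$, or has capacity at least $q$.

Let $j=q-1-y_u$. By (3), $0<j<q$. Put $x=q_\mu+j(e_u-e_v)$. Then $x_u=b_u+q-1$ and $x_v=b_v+y_u+y_v+1$, so (3) gives
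$$x_p\le b_p+q-1\quad\text{for all }p\in U. \tag{5}$$

**Step 3: $x$ is not a capacity vector.** Suppose $x=q_\nu$. Note that $x$ agrees with $q_\mu$ outside $U$.

Under $\mu$, the set $P\setminus T_r$ receives every resource compatible with one of its projects. It must therefore receive the same resources under $\nu$. Under $\mu$, the set $T_r\setminus U$ receives only the resources confined to it, so the same holds under $\nu$. Consequently $\nu$ places $r$ and all anchored resources in $U$.

Let $p$ be the first project of $U$ to which $\nu$ gives either $r$ or a resource anchored elsewhere. That resource has capacity at least $q$, since in the second case it has two compatible projects in $U$.

A resource anchored at $p$ has no compatible project after $p$. By the choice of $p$, allocation $\nu$ does not place it before $p$ either. Thus all resources anchored at $p$ remain there, and $q_\nu(p)\ge b_p+q$. This contradicts (5). ∎

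### 2.3 The Complexity of Feasibility

Fluidity makes feasibility easy. We now show that it is essentially the only condition that does so for classes in which systems can be combined freely, unless P = NP.

**Definition 2.10 (Gluing and scaling).** To *glue* two systems, take disjoint copies and identify some projects of the first, one-to-one, with projects of the second. All resources are kept. A class is *closed* if it contains every gluing of two of its members, which may be equal.

A resource is *flexible* if $|T_r|\ge2$. For an integer $a\ge1$, a system is *$a$-fluid* if:

- $a$ divides the capacity of every flexible resource, and
- the *reduced system*, obtained by deleting the inflexible resources and dividing capacities by $a$, is fluid.

Gluing never removes a helper, so the defect of a gluing is at most the larger of the two defects. In particular, the $a$-fluid systems form a closed class for each $a$. Restrictions on the allowed pairs $(q_r,|T_r|)$ also define closed classes.

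**Theorem 2.11.** *Let $\mathcal C$ be a closed class, and restrict the problems to instances whose resource system is in $\mathcal C$.*

1. *Suppose there is an integer $a$ such that all systems of $\mathcal C$ are $a$-fluid. Then SPR/FA, SPR/Nw/Verif, SPR/Nw/Find and SPR/Stable/Verif are solvable in polynomial time, and SPR/Stable/Exist is in NP.*
2. *Otherwise, SPR/FA is NP-complete and SPR/Nw/Find is NP-hard, even if each student has one acceptable project.*

*Proof.* For part 1, let $c_p$ be the inflexible capacity at $p$. A demand $d$ is feasible exactly when the demand with coordinates $\lceil\max\{0,d_p-c_p\}/a\rceil$ is feasible in the reduced system. A maximum flow decides this, and Theorem 2.5 finds the allocation. SD and the two verification problems need $O(|S||P|)$ such tests. A stable matching is then a certificate that can be checked in polynomial time.

For part 2, an allocation certifies feasibility, and hardness of SPR/FA follows from Lemmas 2.12 and 2.13 below. For SPR/Nw/Find, create $d_p$ students who accept only $p$, and let projects accept everyone. A nonwasteful matching matches all of them if and only if $d$ is feasible. ∎

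The two lemmas use gadgets with two terminals. A *link* is a system of $\mathcal C$ with two distinct terminal projects $u,v$ and a prescribed number of seats for every other project. Its *range* is the set of values $q_\mu(u)$ over the allocations that meet all prescriptions exactly. For these allocations, $q_\mu(u)+q_\mu(v)$ is constant.

A nonempty set $Z\subseteq\mathbb Z$ is *definable* if it is a translate of a range. If $Z$ and $Z'$ are definable, then so are the following sets.

- **$-Z$.** Exchange the terminals.
- **$Z+Z'$.** Glue the two links at both terminals.
- **$Z\cap Z'$, if nonempty.** Suppose the first link gives its terminals $\zeta+c_1$ and $c_2-\zeta$ seats, for $\zeta\in Z$. Suppose the second gives its first terminal $\zeta'+c_3$ seats, for $\zeta'\in Z'$. Identify the second terminal of the first link with the first terminal of the second, and prescribe $c_2+c_3$ seats there. This forces $\zeta=\zeta'$.

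Let $N$ be the set of positive integers $n$ for which $\{0,n\}$ is definable. A link defining $\{0,n\}$ acts as a single resource of capacity $n$ shared by its terminals, together with a fixed number of seats at each terminal.

**Lemma 2.12.** *If $|N|\le1$, then there is an integer $a$ such that all systems of $\mathcal C$ are $a$-fluid.*

*Proof.* If no system has a flexible resource, take $a=1$. Otherwise consider any system of $\mathcal C$, an allocation $\mu$, a flexible resource $r$ with $\mu(r)=v$, and a project $u\in T_r\setminus\{v\}$. Prescribe $q_\mu(p)$ seats at each $p\ne u,v$. This is a link, and
$$\text{its range contains } q_\mu(u) \text{ and } q_\mu(u)+q_r. \tag{6}$$

So some definable set $Z$ has at least two elements. Translate it so that its two smallest elements are $0$ and $a$. Then $Z\cap(a-Z)=\{0,a\}$, and hence $N=\{a\}$.

We claim that every definable set $Z$ is an arithmetic progression with difference $a$. Translate it so that $\min Z=0$. If some element is not divisible by $a$, let $n$ be the least one. Two smaller elements of $Z$ cannot sum to $n$, so $Z\cap(n-Z)=\{0,n\}$. This contradicts $N=\{a\}$.

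Now let $\zeta<\zeta'$ be consecutive elements of $Z$. The progression $\{\zeta,\zeta+a,\dots,\zeta'\}$ is a translate of a sum of copies of $\{0,a\}$, so it is definable. Its intersection with $Z$ is $\{\zeta,\zeta'\}$. Therefore $\zeta'-\zeta=a$, which proves the claim.

Apply the claim to (6). It shows that $a$ divides $q_r$, and that $q_\mu+ja(e_u-e_v)$ is a capacity vector for all integers $0<j<q_r/a$. Thus every reduced system satisfies condition (c) of Theorem 2.3 and is fluid. ∎

**Lemma 2.13.** *If $|N|\ge2$, then SPR/FA is NP-hard on $\mathcal C$.*

*Proof.* Write two elements of $N$ as $\gamma\alpha$ and $\gamma\beta$, where $\alpha<\beta$ are coprime. Fix a link for each. Their sizes and capacities are constants that depend only on $\mathcal C$.

**From exact orientation to SPR/FA.** Consider a loopless multigraph with *light* edges of weight $\alpha$ and *heavy* edges of weight $\beta$. Its vertices have nonnegative targets that sum to the total edge weight. An *exact orientation* gives each edge to one of its ends so that every vertex receives exactly its target.

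Replace each edge by a copy of the corresponding link. At every nonterminal project, demand the prescribed number of seats. At every vertex, demand $\gamma$ times its target, plus the fixed seats supplied by its links. The resulting system lies in $\mathcal C$.

Total demand equals total capacity, so an allocation that accommodates the demand meets it exactly at every project. Hence the demand is feasible if and only if an exact orientation exists. The number of students needed is linear in the number of edges.

**From exact cover to exact orientation.** Put $\ell=2\beta-1\ge3$. Exact cover by $3$-sets is NP-complete [7], and so is exact cover by $\ell$-sets. Indeed, given $3n$ elements, add $n$ disjoint groups of $\ell-3$ new elements, and take all unions of a given triple with a group.

Take a family of $\ell$-sets in which each element $e$ occurs $n_e\ge1$ times. For each element $e$, create a vertex $e^+$ with target $\alpha$ and a vertex $e^-$ with target $\alpha(n_e-1)$. For each set $F$, create vertices $F_1,F_2,F_3,F_4$, each with target $\alpha\beta$, and the following edges:

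- $\alpha$ heavy edges between $F_1$ and $F_2$, and $\alpha$ heavy edges between $F_3$ and $F_4$;
- one light edge between $F_2$ and $F_3$;
- one light edge at $e^+$ for each $e\in F$, with $\beta$ of them ending at $F_1$ and $\beta-1$ at $F_3$;
- one light edge at $e^-$ for each $e\in F$, with $\beta-1$ of them ending at $F_2$ and $\beta$ at $F_4$.

The edge weights and the targets both total $6\alpha\beta-\alpha$ times the number of sets.

Each $F_i$ has $\alpha$ heavy and $\beta$ light edges. Suppose it meets its target with $h$ heavy and $h'$ light edges, so that $h\beta+h'\alpha=\alpha\beta$. Coprimality gives $h\in\{0,\alpha\}$. Thus $F_i$ takes exactly its heavy edges or exactly its light edges.

Consecutive vertices of the path $F_1F_2F_3F_4$ must make opposite choices. This leaves two states, and both meet the four targets.

- $F_1$ and $F_3$ take their heavy edges. Then each $e^+$ with $e\in F$ receives $\alpha$ from this gadget, and each $e^-$ receives nothing. We say that $F$ is *selected*.
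- $F_2$ and $F_4$ take their heavy edges. Then each $e^-$ with $e\in F$ receives $\alpha$, and each $e^+$ receives nothing.

The targets of $e^+$ and $e^-$ are met exactly when one selected set contains $e$. So exact orientations correspond to exact covers. ∎

**Example 2.14.** Fix $i\ge0$, and let two projects share resources of capacities $2,3,6,12,\dots,3\cdot2^i$. Every capacity after the first is one more than the sum of the smaller ones, so the defect is $1$. This system is not $a$-fluid for any $a$. Hence feasibility is NP-complete on the systems glued from its copies. On all of them, Theorem 2.5 nevertheless meets every Hall demand up to one seat per project, however large $i$ is.

## 3 Related Work

Ismaili [10] proved that SPR/FA is NP-complete, that SPR/Nw/Find is $\mathrm{FP}^{\mathrm{NP}}[\log]$-hard, and that SPR/Stable/Exist is $\mathrm{NP}^{\mathrm{NP}}$-complete. He also gave polynomial algorithms for the first two problems when the number of projects is fixed. A compactly represented variant appears in [9], and Liu, Yahiro and Yokoo [15] design strategyproof mechanisms for the model. Aziz, Baychkov and Biró [2] study divisible budgets, test feasibility by maximum flow, and point to divisibility as what separates their model from SPR. Theorem 2.3 determines when the divisible and indivisible constraints coincide. Its condition (d) also connects fluidity to the discrete convexity on which Kojima, Tamura and Yokoo [12] base their strategyproof mechanisms.

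The closest earlier results concern resources compatible with every project. For two projects, the equivalence of (a) and (b) is Brown's criterion [4]. Li and Nikolov [14] compute the largest gap between subset sums, which is $\Delta+1$ in that case, and give a corresponding rounding algorithm. For more projects, Jones and Carlsson [11] find a smallest partition of an integer whose parts can be regrouped into every partition with a given number of parts. The cutting rule after Theorem 2.3 is theirs, and placing the largest item first is standard in these settings. To our knowledge, the criterion for arbitrary compatibilities is new, as are its complexity and the resulting dichotomy.

For arbitrary compatibilities, the rounding theorems of Lenstra, Shmoys and Tardos [13] and of Bezáková and Dani [3] lose up to one largest item per machine or agent. They also allow item sizes to depend on the recipient, which we do not. When sizes are independent of the recipient, Theorem 2.5 replaces that loss, for covering demands, by $\Delta\le\max_rq_r-1$. This does not improve the worst case as a function of the largest capacity alone. It can be arbitrarily smaller on a given system, and it is zero exactly when every Hall demand can be rounded without loss.

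Systems in which every resource has two compatible projects are weighted graph orientation problems. Hardness with two edge weights was known in that setting [1, 6], and Lemma 2.13 is an exact-target variant of such results. Classifying problems by the relations their gadgets can define goes back to Schaefer [17]. Gaps in sets of allowed degrees likewise govern the general factor problem of Cornuéjols [5]. What makes this method work here is condition (c): any failure of fluidity can be exposed by moving one resource between two projects.
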